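# On the Identifiability of Interaction Kernels from Singular Data on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how singular the observed data can be while still identifying the interaction kernel of a particle system on a Riemannian manifold. For a generic metric, any number of particles, and any law of configurations in general position, every piecewise smooth kernel is identifiable once the law of each single particle has dimension greater than one. The dependence between the particles is otherwise arbitrary, and on no manifold can the threshold be lowered. For splines and other differentially algebraic kernels the threshold is zero, so one trajectory suffices. For nondegenerate two-dimensional data we also prove stability in $L^2$. For an arbitrary metric we prove a dichotomy: either stability persists up to a codimension proportional to the number of particles, or identifiability already fails in bounded codimension. The second case occurs exactly when some function of the distance is locally a nonconstant kernel of finite rank, as on Euclidean space, the sphere and hyperbolic space.

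## 1 Introduction

Models of consensus, swarming and synchronization often place their agents on a curved state space. A basic example is the first-order system

$$\dot x_i=\frac1N\sum_{j\ne i}\phi(d(x_i,x_j))\,w(x_i,x_j),\qquad i=1,\dots,N, \tag{1}$$

on a smooth, connected, complete Riemannian manifold $(\mathcal M,g)$ of dimension $n\ge2$. Here $d$ is the geodesic distance, $w(x,y)=\exp_x^{-1}y$ off the cut locus, and $w=0$ on it. We abbreviate (1) as $\dot{\mathbf X}=\mathbf f_\phi(\mathbf X)$ and write $d_{ij}=d(x_i,x_j)$.

Suppose that velocities are observed at configurations drawn from a probability measure $\mu$ on $\mathcal M^N$. Recovering $\phi$ means inverting the linear map $A\varphi=\mathbf f_\varphi$. The natural norms are

$$\|A\varphi\|^2_{L^2(\mu)}=\frac1N\sum_i\int|\mathbf f_\varphi(\mathbf X)_i|^2\,d\mu,\qquad 
\|\varphi\|^2_{L^2(\rho)}=\frac1{N(N-1)}\sum_{i\neq j}\int\varphi(d_{ij})^2d_{ij}^2\,d\mu .$$

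The second formula defines the measure $\rho$ of observed distances. By the Cauchy–Schwarz inequality, $\|A\|\le1$. The kernel is *identifiable* in a space $\mathcal H$ if $A$ is injective on $\mathcal H$, modulo $\rho$-null functions. The convergence theory of least squares estimators in [MMQZ21] rests on the *coercivity condition*

$$\|A\varphi\|_{L^2(\mu)}\ge c\,\|\varphi\|_{L^2(\rho)},\qquad\varphi\in\mathcal H, \tag{2}$$

with $c>0$.

Tang, Tuerkoen and Zhou [TTZ23] proved (2) for absolutely continuous $\mu$ with conditionally i.i.d. particles. They also showed that $A$ can vanish for singular $\mu$, using the rotations of a regular simplex on the sphere. They pointed to singular measures, and to the influence of the geometry, as matters still to be understood.

Singular data are common. A trajectory is a curve in a space of dimension $nN$, and an experiment with one adjustable parameter sweeps out a surface. We therefore ask:

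**Question 1.** How singular can $\mu$ be if the kernel is to remain identifiable?

**Question 2.** How does the answer depend on the geometry of $\mathcal M$?

**Related work and contribution.** Coercivity conditions for kernel learning go back to [BFHM17, LZTM19]. They have been verified for special symmetric trajectories [BFHM17], for certain stochastic systems [LLM+21, LL20], and under conditional independence [TTZ23, WSL23]. Hao, Maggioni and Zhong [HMZ26] learn kernels from steady states, and express identifiability through the self-stresses of the observed configurations. Configurations that are in equilibrium for every kernel are studied in [CEKS10]. We know of no earlier result that derives identifiability from the dimension of the data. Our contributions are the following.

- For a generic metric we answer Question 1 sharply (Theorem 3.1 and Section 5). For configurations in general position, it suffices that the one-particle marginals have dimension greater than $1$. One set of metrics serves all $N$, all $\mu$ and all piecewise smooth kernels.
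- For the same metrics, one trajectory gives (2) on every finite-dimensional space of piecewise polynomials (Corollary 3.4). A nondegenerate surface of configurations gives (2) on infinite-dimensional $L^2$ spaces (Theorem 4.2).
- For every metric we prove a dichotomy that addresses Question 2 (Theorem 4.3). The usual test geometries fall on its bad side, and the counterexample of [TTZ23] is a feature of special geometry.

The proof of Theorem 3.1 uses transversality in the manner of the bumpy metric theorems [Abr70, Whi91, Sta21]. Those theorems concern a fixed functional, whereas here the energy ranges over an infinite-dimensional space and is chosen after the metric. We handle this by counting Taylor coefficients in one and in two variables, a device familiar from Hilbert's thirteenth problem [Hil02] and from web geometry [BB38].

## 2 Notation and Preliminaries

Smooth means $C^\infty$, and $\dim_H$ denotes Hausdorff dimension. A measure *has dimension greater than $s$* if it vanishes on every Borel set with $\dim_H\le s$.

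### 2.1 Configurations and metrics

A configuration is *in general position* if its particles are distinct, no two are cut points of each other, and for each $i$ the unit vectors

$$u_{ij}=w(x_i,x_j)/d_{ij},\qquad j\ne i,$$

are pairwise linearly independent. These configurations form an open dense set $\Omega_N=\Omega_N(g)$ of full volume.

Fix a complete metric $g_0$. Let $\mathcal G$ be the set of smooth metrics $g$ with $C^{-1}g_0\le g\le Cg_0$ for some $C$. Convergence in $\mathcal G$ means uniform convergence relative to $g_0$, together with smooth convergence on compact sets. Then $\mathcal G$ is an open subset of a Fréchet space, so its residual subsets are dense. If $\mathcal M$ is closed, $\mathcal G$ is the space of all smooth metrics.

**Lemma 2.1.** *The set of $(g,x,y)$ with $(x,y)\in\Omega_2(g)$ is open. On it, $d_g(x,y)$ and its derivatives in $(x,y)$ are continuous, and they are smooth along families $e^{2\sum s_af_a}g$ with $f_a\in C_c^\infty(\mathcal M)$. Moreover,*

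$$\frac{d}{ds}\Big|_{s=0}d_{e^{2sf}g}(x,y)=\int_{[x,y]}f, \tag{3}$$

*where the minimizing segment $[x,y]$ carries arc length.*

*Proof.* The points $x,y$ are not conjugate along $[x,y]$. By the implicit function theorem, nearby data $(g',x',y')$ have a unique nearby connecting geodesic. It is nonconjugate and has the stated dependence on the data. As $(g',x',y')\to(g,x,y)$, minimizing geodesics stay in a compact set and subconverge to a minimizing geodesic from $x$ to $y$, which is unique. So eventually they coincide with the geodesic just constructed. Formula (3) follows because geodesics are critical for length. ∎

### 2.2 Kernels

Kernels are functions on $(0,\infty)$. We do not restrict their support, so our positive results apply in particular to kernels supported below the injectivity radius.

A kernel is *piecewise smooth* if it is smooth outside a closed countable subset of $(0,\infty)$. It is *piecewise differentially algebraic* if, in addition, on each complementary interval it is analytic and satisfies a nontrivial polynomial equation $P(r,y,y',\dots,y^{(a)})=0$. Splines, power laws, and Lennard-Jones, Morse and Gaussian kernels are examples. Both classes are vector spaces. For the second, this holds because the condition says that the derivatives of $y$ generate a field of finite transcendence degree over $\mathbb R(r)$.

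We call a smooth function *of finite type* if near each point of its domain it solves an equation

$$Q(r,y,\dots,y^{(a)})\,y^{(a+1)}=R(r,y,\dots,y^{(a)}), \tag{4}$$

where $Q,R$ are polynomials and $Q\neq0$ along the solution.

A piecewise differentially algebraic kernel is of finite type on an open set with countable complement. Indeed, on each interval choose $P$ of least order $a$, and then of least degree in $y^{(a)}$. Then $Q=\partial P/\partial y^{(a)}$ does not vanish identically along $y$, so its zeros are isolated. Differentiating $P=0$ gives (4).

It is convenient to give each pair its own kernel $\varphi_{ij}=\varphi_{ji}$. If $\Phi_{ij}'(r)=r\varphi_{ij}(r)$, then on $\Omega_N$

$$E=\sum_{i<j}\Phi_{ij}(d_{ij})\quad\text{satisfies}\quad\nabla_{x_i}E=-\sum_{j\ne i}\varphi_{ij}(d_{ij})\,w(x_i,x_j). \tag{5}$$

## 3 On the Injectivity of $A$ for Generic Metrics

The following is our main result.

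**Theorem 3.1.** *There is a residual set $\mathcal G_*\subset\mathcal G$ such that the following holds for every $g\in\mathcal G_*$, every $N\ge2$ and every probability measure $\mu$ on $\Omega_N(g)$.*

*(a) Suppose that each one-particle marginal of $\mu$ has dimension greater than $1$. If $\varphi$ is piecewise smooth and $\mathbf f_\varphi=0$ $\mu$-almost everywhere, then $\varphi=0$ $\rho$-almost everywhere.*

*(b) If each one-particle marginal has dimension greater than $0$, the same holds for piecewise differentially algebraic $\varphi$.*

*In each case, (2) holds on every finite-dimensional subspace of $L^2(\rho)$ consisting of such kernels.*

We deduce it from a bound on the size of sets of equilibria.

**Theorem 3.2.** *There is a residual set $\mathcal G_*\subset\mathcal G$ with the following property. Let $g\in\mathcal G_*$ and $N\geq 2$, and let $\varphi_{ij}=\varphi_{ji}$ be smooth functions on open sets $O_{ij}\subset(0,\infty)$. Let $Z$ be the set of $\mathbf X\in\Omega_N(g)$ such that $d_{ij}\in O_{ij}$ for all pairs,*

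$$\nabla E(\mathbf X)=0,\qquad\text{and}\qquad\varphi_{1j}(d_{1j})\ne0\ \text{ for some }j.$$

*Then $\dim_H\{x_1:\mathbf X\in Z\}\le1$. If all $\varphi_{ij}$ are of finite type, this dimension is $0$.*

The idea is that an energy which is constant to order $J$ along a surface satisfies about $J^2/2$ conditions. The kernels supply only $O(J)$ parameters. If the surface consists of critical points, moving it has no effect to first order. We will show that changes of the metric control all the conditions independently.

### 3.1 Taylor expansions of the energy

Fix $N$ and a product of $N$ charts from a countable atlas, so that configurations are points of $\mathbb R^{nN}$. Fix integers $\ell,J\ge1$. Let $\theta\mapsto(p^\theta_{ij})_{i<j}$ be a smooth family of polynomials in one variable, of degree at most $J$ and without constant term, where $\theta$ ranges over an open subset of $\mathbb R^q$.

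Let $\mathcal P$ be the set of triples $\kappa=(\mathbf X,\theta,\sigma)$ such that:

- $\sigma=(\sigma_1,\dots,\sigma_N):\mathbb R^\ell\to\mathbb R^{nN}$ is polynomial of degree at most $J$, with $\sigma(0)=0$;
- $d\sigma_1(0)$ is injective;
- $(p^\theta_{1j})'(0)\ne0$ for some $j$.

This is an open subset of a Euclidean space. Let $\mathcal J$ be the space of polynomials on $\mathbb R^\ell$ of degree at most $J$ that vanish at $0$. For $\mathbf X\in\Omega_N(g)$, let $\Theta_g(\kappa)\in\mathcal J$ be the Taylor polynomial of order $J$ at $t=0$ of

$$t\longmapsto\sum_{i<j}p^\theta_{ij}\big(d_{ij}(\mathbf X+\sigma(t))-d_{ij}(\mathbf X)\big).$$

We use two kinds of families.

**Type I.** Here $\ell=2$ and $\theta$ lists all coefficients of the $p_{ij}$. Thus $q=\binom N2J$ and $\dim\mathcal J=J(J+3)/2$.

**Type II.** Here $\ell=1$. For each pair, fix the order in (4) and a bound on the degrees of $Q$ and $R$. The parameter $\theta$ lists, for each pair, the coefficients of $Q$ and $R$, a base point $r_{ij}$, and initial values at $r_{ij}$ with $Q\ne0$. If $y_{ij}$ is the resulting solution, $p^\theta_{ij}(s)$ is the Taylor polynomial of $\int_{r_{ij}}^{r_{ij}+s}r\,y_{ij}(r)\,dr$. Now $q$ is independent of $J$, and $\dim\mathcal J=J$.

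In both cases we take $J$ so large that

$$\dim\mathcal J>nN+q. \tag{6}$$

Altogether this gives countably many maps $\Theta$.

**Lemma 3.3.** *Let $g\in\mathcal G$ and $\kappa\in\mathcal P$, with $\mathbf X\in\Omega_N(g)$. Then the linear map*

$$L:C_c^\infty(\mathcal M)\to\mathcal J,\qquad Lf=\frac d{ds}\Big|_{s=0}\Theta_{e^{2sf}g}(\kappa),$$

*is surjective.*

*Proof.* **Step 1.** Let $I_{ij}f(t)$ be the integral of $f$ over the segment joining particles $i$ and $j$ of $\mathbf X+\sigma(t)$. By (3), $Lf$ is the Taylor polynomial of

$$\sum_{i<j}c_{ij}(t)\,\big(I_{ij}f(t)-I_{ij}f(0)\big), \tag{7}$$

where the $c_{ij}$ are smooth, independent of $f$, and satisfy $c_{ij}(0)=(p_{ij}^\theta)'(0)$.

Suppose that $L$ is not surjective. Then there is a polynomial $P$ of degree $m$, with $1\le m\le J$, such that $P(\partial_t)|_{t=0}$ annihilates (7) for every $f$. By linearity this also holds for complex $f$. Let $P_m$ be the leading homogeneous part of $P$.

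**Step 2.** Translate the first chart so that $x_1=0$. Choose $\xi\in\mathbb R^n$ with $\xi\cdot u_{1j}\ne0$ for all $j$ and

$$P_m\big(d\sigma_1(0)^{\mathsf T}\xi\big)\ne0,\qquad\sum_{j\ne1}\frac{c_{1j}(0)}{\xi\cdot u_{1j}}\ne0. \tag{8}$$

Such a $\xi$ exists because both expressions are nonzero rational functions of $\xi$. For the first, $d\sigma_1(0)^{\mathsf T}$ is surjective. For the second, the hyperplanes $\xi\cdot u_{1j}=0$ are distinct by general position, and some $c_{1j}(0)$ is nonzero, so the sum has a pole.

General position also implies that no segment $[x_i,x_j]$ with $i,j\ne1$ passes through $x_1$. Let $\gamma_j(\cdot,t)$ be the unit speed segment from particle $1$ to particle $j$ of $\mathbf X+\sigma(t)$. Choose a cutoff $\chi$, equal to $1$ near $x_1$, whose support is so small that for small $t$:

- it misses the other particles and the segments between them;
- $\xi\cdot\partial_s\gamma_j(s,t)\ne0$ whenever $\gamma_j(s,t)\in\operatorname{supp}\chi$.

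**Step 3.** Take $f_\lambda(x)=\chi(x)e^{\mathrm i\lambda\xi\cdot x}$. Only the pairs $(1,j)$ contribute to (7). Integrating by parts $J+1$ times in arc length gives

$$I_{1j}f_\lambda(t)=e^{\mathrm i\lambda\xi\cdot\sigma_1(t)}\sum_{k=1}^{J+1}\lambda^{-k}a_{jk}(t)+\lambda^{-J-1}\int e^{\mathrm i\lambda\xi\cdot\gamma_j(s,t)}\,b_j(s,t)\,ds .$$

Here $a_{jk}$ and $b_j$ are smooth and independent of $\lambda$, and $a_{j1}(0)=\mathrm i/(\xi\cdot u_{1j})$. The last term and its $t$-derivatives of order at most $J$ are $O(\lambda^{-1})$. Also $I_{1j}f_\lambda(0)=O(\lambda^{-1})$. Applying $P(\partial_t)|_{t=0}$ to (7), we obtain

$$0=\mathrm i^{m+1}\lambda^{m-1}P_m\big(d\sigma_1(0)^{\mathsf T}\xi\big)\sum_{j\ne1}\frac{c_{1j}(0)}{\xi\cdot u_{1j}}+O(\lambda^{m-2}).$$

For large $\lambda$ this contradicts (8). ∎

### 3.2 Proofs of the theorems

*Proof of Theorem 3.2.* Let $\mathcal G_*$ be the set of $g$ for which $0$ is a regular value of each of the countably many maps $\Theta_g$.

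**Step 1.** We show that $\mathcal G_*$ is residual. Fix one of the maps and a closed ball $K\subset\mathcal P$ with rational centre and radius. Let $\mathcal U_K$ be the set of $g$ for which $\Theta_g$ is defined on all of $K$. Let $\mathcal B_K\subset\mathcal U_K$ be the set for which $\Theta_g$ has a zero in $K$ at which its differential is not surjective. By Lemma 2.1, $\mathcal U_K$ is open and $\mathcal B_K$ is relatively closed.

Let $g\in\mathcal U_K$. By Lemma 3.3 and compactness, there are $f_1,\dots,f_b\in C_c^\infty(\mathcal M)$ such that, with $g_s=e^{2\sum s_af_a}g$, the map $(s,\kappa)\mapsto\Theta_{g_s}(\kappa)$ is a submersion near $\{0\}\times K$. By the parametric transversality theorem [GP74, Chapter 2], $g_s\notin\mathcal B_K$ for almost every small $s$. So $\mathcal B_K$ is nowhere dense. The complement of $\mathcal G_*$ is the union of the countably many sets $\mathcal B_K$.

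**Step 2.** Let $g\in\mathcal G_*$. Put $\ell=2$ in the smooth case and $\ell=1$ in the case of finite type. Suppose that $\dim_H\{x_1:\mathbf X\in Z\}>\ell-1$. The same then holds for the part of $Z$ in one product chart. Lemma 7.1 gives $\mathbf X\in Z$ and a smooth germ $\tilde\sigma:(\mathbb R^\ell,0)\to(\mathbb R^{nN},0)$ such that $d\tilde\sigma_1(0)$ is injective and $\nabla E(\mathbf X+\tilde\sigma(t))$ vanishes to infinite order at $t=0$.

Use the family of Type I if $\ell=2$. If $\ell=1$, use a family of Type II that contains the equations satisfied by the $\varphi_{ij}$ at $r_{ij}=d_{ij}(\mathbf X)$. Choose $\theta$ so that $p_{ij}^\theta(s)$ is the Taylor polynomial of $\Phi_{ij}(r_{ij}+s)-\Phi_{ij}(r_{ij})$ of order $J$. Let $\sigma$ be the Taylor polynomial of $\tilde\sigma$ of order $J$. Then $\kappa=(\mathbf X,\theta,\sigma)\in\mathcal P$, and the function $\tilde E=\sum_{i<j}p^\theta_{ij}(d_{ij}-r_{ij})$ satisfies

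$$\nabla\tilde E(\mathbf X+\sigma(t))=O(|t|^J). \tag{9}$$

**Step 3.** By (9), $\tilde E(\mathbf X+\sigma(t))=O(|t|^{J+1})$, so $\Theta_g(\kappa)=0$. The derivative of $\Theta_g$ in a direction $\dot\sigma$ is the Taylor polynomial of

$$\nabla\tilde E(\mathbf X+\sigma(t))\cdot\dot\sigma(t).$$

Since $\dot\sigma(0)=0$, this function is $O(|t|^{J+1})$, and the derivative vanishes. Only the variables $\mathbf X$ and $\theta$ remain, so $d\Theta_g(\kappa)$ has rank at most $nN+q$. By (6), $0$ is not a regular value of $\Theta_g$. This contradicts $g\in\mathcal G_*$. ∎

*Proof of Theorem 3.1.* The kernel $\varphi$ is smooth, or of finite type in case (b), on an open set $O$ with countable complement. For each pair, let $\varphi_{ij}$ be either $\varphi|_O$ or the constant function $\varphi(r_0)$ for some $r_0\notin O$. There are countably many such choices. Every $\mathbf X\in\Omega_N$ with $\mathbf f_\varphi(\mathbf X)=0$ is a critical point of (5) for a choice with $\varphi_{ij}(d_{ij})=\varphi(d_{ij})$ for all pairs.

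Fix $i\ne j$. By Theorem 3.2, after relabelling, the set

$$\{x_i:\ \mathbf X\in\Omega_N,\ \mathbf f_\varphi(\mathbf X)=0,\ \varphi(d_{ij})\ne0\}$$

has dimension at most $1$ in case (a), and $0$ in case (b). It lies in a Borel set of the same dimension, which is null for the law of $x_i$. Hence $\varphi(d_{ij})=0$ $\mu$-almost everywhere. As this holds for all pairs, $\varphi=0$ $\rho$-almost everywhere. Finally, an injective linear map on a finite-dimensional space is bounded below. ∎

**Remark 1.** All perturbations in Step 1 are conformal, so $\mathcal G_*$ is also residual in each conformal class of $\mathcal G$. It therefore contains arbitrarily small conformal perturbations of the Euclidean, round and hyperbolic metrics.

**Corollary 3.4.** *Let $g\in\mathcal G_*$. Let $\mathbf X:[0,T]\to\mathcal M^N$ be a $C^1$ curve such that, for almost every $t$, $\mathbf X(t)\in\Omega_N$ and all $\dot x_i(t)\ne0$. Let $\mu$ be its time average. Then any two piecewise differentially algebraic kernels for which $\mathbf X$ solves (1) agree $\rho$-almost everywhere. Moreover, (2) holds on every finite-dimensional space of such kernels in $L^2(\rho)$.*

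*Proof.* The times with $\dot x_i\ne0$ are covered by countably many intervals on which $x_i$ is bi-Lipschitz. So the law of $x_i$ has dimension greater than $0$, and Theorem 3.1(b) applies. ∎

## 4 Well-posedness

We now pass to arbitrary kernels in $L^2(\rho)$. Let $N\ge3$. Suppose that $\mu$ is the image, under a smooth map $S\to\mathcal M^N$, of a probability measure $\nu$ with positive continuous density on a manifold $S$. Let $S^\circ$ be the open set of points that are mapped into $\Omega_N$ and at which $(d_{ij},d_{il}):S\to\mathbb R^2$ is a submersion for all distinct $i,j,l$.

We call $\mu$ *regular* if $\nu(S^\circ)=1$. In that case $\rho$ is absolutely continuous and is carried by the open set $O=\bigcup d_{ij}(S^\circ)$.

We say that the inverse problem is *well-posed* for a regular $\mu$ if:

- $A$ is injective on $L^2(\rho)$;
- for every compact $I\subset O$ on which $\rho$ has bounded density, (2) holds on $\mathcal H=\{\varphi\in L^2(\rho):\varphi=0\text{ outside }I\}$.

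Such sets $I$ carry all but an arbitrarily small part of $\rho([0,R])$, for any finite $R$.

**Proposition 4.1.** *Let $\mu$ be regular.*

*(a) If $\varphi\in L^2(\rho)$ and $A\varphi=0$, then $\varphi$ agrees almost everywhere on $O$ with a smooth function.*

*(b) If $A$ is injective, the inverse problem is well-posed.*

*Proof.* Write $\psi(r)=r\varphi(r)$, so that $\psi(d_{ij})\in L^2_{\rm loc}(S^\circ)$.

(a) Taking the inner product of the $i$th equation with $u_{ij}$ gives

$$\psi(d_{ij})=-\sum_{l\ne i,j}\psi(d_{il})\,g(u_{ij},u_{il})\qquad\text{a.e. on }S^\circ .$$

The pullback of a distribution by a submersion has its wave front set in the conormal bundle of the fibres [Hör90, Theorem 8.2.4]. So the wave front set of the left side is conormal to the level sets of $d_{ij}$, and that of the right side to those of the $d_{il}$ with $l\ne j$. On $S^\circ$ these directions are distinct. Both sides are therefore smooth, and so is $\psi$ on $d_{ij}(S^\circ)$.

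(b) Choose a continuous $\eta:S^\circ\to[0,1]$ with compact support such that the sets $d_{ij}(\{\eta>0\})$ cover $I$. For $\varphi\in\mathcal H$, insert the weight $\eta$ in $\|A\varphi\|^2$ and expand the squares. This gives

$$N^3\|A\varphi\|_{L^2(\mu)}^2\ge\int_Ia(r)\psi(r)^2dr+\iint_{I\times I}b(r,r')\psi(r)\psi(r')\,dr\,dr'. \tag{10}$$

Here $a$ is the sum of the densities of the images of $\eta\nu$ under the $d_{ij}$. It is continuous and positive on $I$. The function $b$ is bounded, because the maps $(d_{ij},d_{il})$ are submersions on $\operatorname{supp}\eta$. Since $\rho$ has density bounded above and below on $I$, the norms $\|\varphi\|_{L^2(\rho)}$ and $\|\psi\|_{L^2(I)}$ are equivalent.

If (2) fails, there are $\varphi_k\in\mathcal H$ with $\|\psi_k\|_{L^2(I)}=1$ and $A\varphi_k\to0$. Every weak limit point lies in $\ker A$, so $\psi_k\to0$ weakly. The operator with kernel $b$ is compact, so the last term of (10) tends to $0$. The first term is at least $\min_Ia>0$, a contradiction. ∎

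**Theorem 4.2.** *Let $g\in\mathcal G_*$. The inverse problem is well-posed for every regular $\mu$ whose one-particle marginals have dimension greater than $1$.*

*Proof.* By Proposition 4.1(a), an element $\varphi$ of $\ker A$ may be taken smooth on $O$. Almost surely all distances lie in $O$. Theorem 3.2 with $\varphi_{ij}=\varphi|_O$ gives $\varphi=0$ $\rho$-almost everywhere, as in the proof of Theorem 3.1. Now apply Proposition 4.1(b). ∎

**Remark 2.** Theorem 4.2 allows $\dim S=2$ for every $N$. For example, let $\phi$ be smooth, and let a trajectory start in $\Omega_N$ with all $\dot x_i\ne0$ and all $\dot d_{ij}\neq0$. Vary its initial condition along a curve, and denote the derivative along this curve by a prime. If the tangent to the curve avoids finitely many proper subspaces, then each pair $\dot x_i,x_i'$ is independent and $\dot d_{ij}d_{il}'\ne\dot d_{il}d_{ij}'$. Every sufficiently small piece of this one-parameter family of trajectories then gives a well-posed problem.

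### 4.1 Arbitrary metrics

The set $\mathcal G_*$ is not explicit. For a given metric we can still identify the obstruction.

**Definition.** The manifold $\mathcal M$ is *exceptional* if there are nonempty open sets with $U\times V\subset\Omega_2$, a smooth function $\Phi$ with $\Phi'(d)\ne0$ on $U\times V$, and smooth maps $F:U\to\mathbb R^h$ and $G:V\to\mathbb R^h$ such that

$$\Phi(d(x,y))=F(x)\cdot G(y),\qquad(x,y)\in U\times V. \tag{11}$$

By *data of codimension $k$* we mean a probability measure with positive continuous density on a smooth submanifold of $\mathcal M^N$ of codimension $k$.

**Theorem 4.3.** *(a) Suppose that $\mathcal M$ is not exceptional. Let $N\ge\max(3,2k+2)$, and let $\mu$ be data of codimension $k$ under which any $2k+2$ particles have an absolutely continuous joint law. Then $\mu$ is regular and the inverse problem is well-posed.*

*(b) Suppose that (11) holds. For every $N\ge2h+2$ there are exchangeable data of codimension at most $2h$ on $\Omega_N$ such that any $\lfloor N/2\rfloor-h$ particles have an absolutely continuous joint law, and $A$ annihilates a smooth kernel that is nonzero in $L^2(\rho)$.*

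For large $N$ the data in (b) satisfy the hypotheses on $\mu$ in (a). So the conclusion of (a) holds for all such data if and only if $\mathcal M$ is not exceptional. A generic tangent plane of codimension $k$ projects onto the tangent space of any $N-\lceil k/n\rceil$ particles. Thus (a) reaches codimension $\frac n{2n+1}N-O(1)$.

*Proof of (a).* **Step 1.** Let $S$ be the submanifold carrying $\mu$. By Sard's theorem and absolute continuity, the projection of $S$ to any $2k+2$ particles is a submersion almost everywhere. If $k=0$, all projections are submersions. In either case the projections to three particles are submersions almost everywhere, and so $\mu$ is regular.

Suppose that $0\ne\varphi\in\ker A$. By Proposition 4.1(a), we may take $\varphi$ smooth on $O$. Let $\Phi'=r\varphi$ and $E=\sum_{i<j}\Phi(d_{ij})$. Then $\nabla E=0$ on $S^\circ$. The Hessian of $E$ annihilates $TS^\circ$, so it has rank at most $k$ there.

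By successive shrinking, choose a nonempty open $S'\subset S^\circ$ on which the above projections are submersions and each $\varphi(d_{ij})$ is either identically zero or nowhere zero. Call the pairs of the second kind *edges*. We can arrange that there is at least one edge.

**Step 2.** A particle $i$ that lies on an edge lies on at least $2k+2$ edges. Otherwise $i$ and its neighbours vary freely in an open set, on which $\sum_j\varphi(d_{ij})w(x_i,x_j)=0$, the sum being over the neighbours. Moving one neighbour along a geodesic sphere about $x_i$ changes exactly one term, which is impossible.

Consequently we can choose, one after another, $k+1$ disjoint edges $(i_a,j_a)$. Their $2k+2$ endpoints vary freely in a product of coordinate balls. On this product the block matrix

$$\Big(\partial_x\partial_y\big[\Phi(d(x,y))\big]\Big|_{(x,y)=(x_{i_a},x_{j_b})}\Big)_{1\le a,b\le k+1}$$

is a submatrix of the Hessian of $E$. So its rank is at most $k$.

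**Step 3.** Let $r_a$ be the largest rank attained by the leading $a\times a$ array of blocks, and put $r_0=0$. Since $r_0\le\dots\le r_{k+1}\le k$, we have $r_a=r_{a-1}$ for some $a\geq 1$.

Fix the first $a-1$ pairs at positions attaining $r_{a-1}$, and choose an invertible submatrix $C$ of that size. Border $C$ by the rows belonging to $x=x_{i_a}$ and the columns belonging to $y=x_{j_a}$. We obtain

$$\begin{pmatrix}C&B_2(y)\\B_1(x)&\partial_x\partial_y\Phi(d(x,y))\end{pmatrix},$$

which has the same rank as $C$. Hence $\partial_x\partial_y\Phi(d(x,y))=B_1(x)C^{-1}B_2(y)$, where the right side is $0$ if $C$ is empty. Integrating along coordinate segments in $x$ and in $y$ writes $\Phi(d(x,y))$ as a finite sum of products. Since $(i_a,j_a)$ is an edge, $\Phi'\ne0$ there, and $\mathcal M$ is exceptional. This contradiction shows that $A$ is injective, and Proposition 4.1(b) applies. ∎

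*Proof of (b).* Shrink $U$ to a connected set on which the spaces

$$W_1=\operatorname{span}F(U'),\qquad W_0=\sum_{x\in U'}\operatorname{im}dF_x$$

do not depend on the nonempty open set $U'\subset U$. This is achieved by minimizing their dimensions. Do the same for $V$ and $G$.

Place $\lfloor N/2\rfloor$ particles $x_i$ in $U$ and the remaining particles $y_j$ in $V$. The following conditions are open and dense, so some configuration $\mathbf X^0$ satisfies all of them:

- it lies in $\Omega_N$, and its pairwise distances are distinct;
- for any $h$ of the $x_i$, the vectors $F(x_i)$ span $W_1$ and the spaces $\operatorname{im}dF_{x_i}$ span $W_0$;
- the analogous statement holds for the $y_j$.

Each $F(x_i^0)$ is a linear combination of the others. So there is a relation $\sum m_iF(x_i^0)=0$ with all $m_i\ne0$. Likewise $\sum m_j'G(y_j^0)=0$ with all $m'_j\ne0$. Let $S$ be a small neighbourhood of $\mathbf X^0$ in the set

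$$\sum_im_iF(x_i)=0,\qquad\sum_jm_j'G(y_j)=0 .$$

The first sum takes values in $W_0$, and near $\mathbf X^0$ it is a submersion to $W_0$ in any $h$ of its variables. The analogous statement holds for the second. Thus $S$ is a submanifold of codimension at most $2h$, and its projection to any $\lfloor N/2\rfloor-h$ particles is a submersion.

Since the distances are distinct, there is a smooth compactly supported $\varphi$ with $r\varphi(r)=m_im_j'\Phi'(r)$ near $d(x_i^0,y_j^0)$ and $\varphi=0$ near the other distances. Near $\mathbf X^0$ its energy is, up to a constant,

$$E=\Big(\sum_im_iF(x_i)\Big)\cdot\Big(\sum_jm_j'G(y_j)\Big).$$

Both factors vanish on $S$, so $\mathbf f_\varphi=0$ there. Take a positive density on $S$ and average over permutations of the particles. The permuted copies of $S$ are disjoint if $S$ is small. ∎

### 4.2 Specific manifolds

Euclidean space, the sphere and hyperbolic space are exceptional, with $\Phi(d)=d^2$, $\cos d$ and $\cosh d$. So is every compact rank one symmetric space, because the kernel of the projection onto the first nonconstant eigenspace of the Laplacian is a function of distance. In these examples (11) holds at arbitrarily small distances, so it passes to quotients.

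The next result gives many explicit manifolds to which Theorem 4.3(a) applies. Similar conclusions are known for harmonic manifolds [Bes78] and helical embeddings [Sak82].

**Proposition 4.4.** *Let $\mathcal M$ be real analytic and exceptional. Then either $\mathcal M$ has no conjugate points, or its universal cover is compact with injectivity radius equal to its diameter.*

*Proof.* Identity (11) lifts to the universal cover, so assume that $\mathcal M$ is simply connected. Restricting (11) to a geodesic shows that $\Phi(r_0+t-s)$ has finite rank for small $s,t$. So the derivatives of $\Phi$ near $r_0$ are linearly dependent, and $\Phi$ agrees there with a nonconstant exponential polynomial. Replace $\Phi$ by this function.

Then $K=\Phi(d)$ is analytic on $\Omega_2$, which is connected because $n\geq 2$. By analytic continuation, the matrix $(\partial_x^\alpha\partial_y^\beta K)$ has rank at most $h$ throughout $\Omega_2$. Hence the germs at $y$ of the functions $\partial_x^\alpha K(x,\cdot)$ span a space $W(x,y)$ of dimension at most $h$.

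By Taylor's formula, $K=\sum F_aG_a$ on a connected product neighbourhood of $(x,y)$. Here the $G_a$ form a basis of $W(x,y)$, and the $F_a$ are linearly independent analytic functions. The jets of the $F_a$ are then independent at every point. So the germs of the $G_a$ span $W(x',y')$ for all $(x',y')$ in that neighbourhood.

The set $\{x:(x,y)\in\Omega_2\}$ is connected, so $W(x,y)$ does not depend on $x$. These spaces form a locally constant sheaf on $\mathcal M$. By simple connectivity, each of their elements extends analytically to $\mathcal M$. In particular $\Phi(d(x,\cdot))$ agrees with a global analytic function on a connected dense open set, and hence everywhere.

The function $d(x,\cdot)$ is not smooth near a cut point, since otherwise its gradient line would extend the minimizing geodesic. Therefore $\Phi'$ vanishes at every finite cut distance. The cut distance is a continuous function from the connected unit tangent bundle to $(0,\infty]$, and it takes only countably many values. It is therefore constant. ∎

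The preprint [Ope26] proves that a closed manifold whose injectivity radius equals its diameter is a compact rank one symmetric space. Granting that result, which we use nowhere else, an analytic manifold with conjugate points is exceptional exactly when it is covered by such a space.

## 5 Examples where identifiability fails

We show that the dimension bounds, general position and genericity in Theorem 3.1 are all needed.

**Proposition 5.1.** *Let $g$ be any metric and $N\ge2n+2$. Let $\mathbf X(t)$ be a smooth curve in $\Omega_N$ such that the numbers $d_{ij}(0)$ are distinct and all $\dot d_{ij}(0)\ne0$. For all small $T>0$ there is a smooth kernel $\varphi$ with $\mathbf f_\varphi(\mathbf X(t))=0$ on $[0,T]$ that is nonzero in $L^2(\rho)$ for the time average of the curve.*

*Proof.* Consider the linear map

$$(\omega_{ij})_{i<j}\longmapsto\Big(\sum_{j\ne i}\omega_{ij}\,w(x_i(t),x_j(t))\Big)_{i=1}^N,\qquad \omega_{ji}=\omega_{ij}.$$

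It has a nontrivial null space because $\binom N2>nN$. On a subinterval of $(0,T)$ where its rank is constant, choose a nonzero smooth null vector $\omega(t)$ with compact support, and extend it by zero. For small $T$, the functions $d_{ij}$ map $[0,T]$ diffeomorphically onto disjoint intervals. Put $\varphi(d_{ij}(t))=\omega_{ij}(t)$, and $\varphi=0$ elsewhere. ∎

If all $\dot x_i\ne0$, the marginals in Proposition 5.1 vanish on every set of dimension less than $1$. So the threshold in Theorem 3.1(a) cannot be lowered on any manifold. In particular, if $\mathbf X(t)$ is a trajectory for $\phi$, it is also one for $\phi+\varphi$. Interpolating a single null vector by a polynomial shows that Theorem 3.1(b) fails for point masses.

**General position.** On any manifold, place three particles at $\exp_x(-v)$, $x$ and $\exp_xv$, where $x$ ranges over a small ball and $r_0<|v|<\frac32r_0$ with $r_0$ small. Let $\varphi=2$ on $[r_0,\frac32r_0]$ and $\varphi=-1$ on $[2r_0,3r_0]$. Then $\mathbf f_\varphi=0$. If $(x,v)$ has a density, even the two-particle marginals are absolutely continuous.

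**Genericity.** The randomly rotated simplex of [TTZ23] is in general position and has uniform one-particle marginals. So the round metric is not in $\mathcal G_*$. The simplex belongs to a much larger family. For $\varphi(r)=\sin r/r$, the force on $x_i\in\mathbb S^n$ is the tangential part of $\frac1N\sum_jx_j$. It vanishes whenever $\sum_jx_j=0$, which is only $n+1$ conditions for every $N$. This familiar feature of Kuramoto-type models is the pattern for Theorem 4.3(b).

**Exceptional manifolds need not be homogeneous.** Let $n\ge3$, and let $g_1$ be the hyperbolic metric of curvature $-\frac14$ on $\mathbb H^{n-1}$, with distance $d_1$. Give $\mathbb R\times\mathbb H^{n-1}$ the complete metric $ds^2+\cosh^2\!s\;g_1$. Any two points lie on a totally geodesic plane of curvature $-1$, namely the product of $\mathbb R$ with a geodesic. Hence

$$\cosh d=\cosh s\,\cosh s'\,\big(2\cosh^2(d_1/2)-1\big)-\sinh s\,\sinh s' .$$

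This kernel has finite rank because $\cosh(d_1/2)$ does. Planes containing $\partial_s$ have curvature $-1$, while planes tangent to $\mathbb H^{n-1}$ have curvature $-1+\frac34\cosh^{-2}s$. So the scalar curvature is not constant.

## 6 Conclusion

On a generic manifold, identifiability requires neither independence nor absolute continuity. For data in general position it follows from the dimension of the law of each particle, with sharp threshold $1$ for piecewise smooth kernels and $0$ for the usual parametric families. On the standard model spaces, by contrast, a bounded number of constraints can destroy identifiability however many particles are observed.

Our stability constants come from compactness, and we do not control their dependence on $N$ or on the metric. It would be useful to know how they degenerate as a generic metric approaches the round one. We have also not determined how much smoothness Theorem 3.1(a) needs for fractal data, or treated nonreciprocal interactions, for which the gradient structure (5) is lost.

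## 7 Appendix

We use the following form of Sard's theorem [Fed69, Theorem 3.4.3]: under a smooth map between manifolds, the image of the set where the rank is at most $s$ has Hausdorff dimension at most $s$.

**Lemma 7.1.** *Let $U\subset\mathbb R^m$ be open, let $F:U\to\mathbb R^a$ and $\pi:U\to\mathbb R^n$ be smooth, and let $Z\subset F^{-1}(0)$. Suppose that $\dim_H\pi(Z)>\ell-1$ for an integer $\ell\ge1$. Then there are $z\in Z$ and a smooth germ $\sigma:(\mathbb R^\ell,0)\to(U,z)$ such that $\pi\circ\sigma$ is an immersion at $0$ and $F\circ\sigma$ vanishes to infinite order at $0$.*

*Proof.* Among the smooth submanifolds $Y\subset U$ with $\dim_H\pi(Z\cap Y)>\ell-1$, choose one of least dimension.

Let $Z_1$ be the set of points of $Z\cap Y$ at which $F|_Y$ vanishes only to finite order. At such a point, in a chart of $Y$, some derivative $\partial^\alpha F_b$ vanishes and has nonzero gradient. So $Z_1$ is covered by countably many hypersurfaces of $Y$. By minimality, $\dim_H\pi(Z_1)\le\ell-1$.

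Let $Z_2$ be the set where $\pi|_Y$ has rank at most $\ell-1$. By Sard's theorem, $\dim_H\pi(Z_2)\le\ell-1$.

Hence some $z\in Z\cap Y$ lies outside $Z_1\cup Z_2$. Let $\sigma$ parametrize an $\ell$-dimensional submanifold of $Y$ through $z$ on whose tangent space $d\pi$ is injective. ∎
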